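\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fa}{\mathfrak a}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Boundary regularity for a Navier-Stokes-Lam\'e system]{Boundary regularity for a nonlinear Navier-Stokes-Lam\'e system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a viscous incompressible fluid coupled with an elastic body through a smooth, fixed, dissipative interface. Bucci's theorem on the interface traces of the fluid velocity, proved for the Stokes linearization, is extended to the Navier-Stokes equations, with better exponents. In two dimensions no smallness is required. In three dimensions the results hold while the velocity belongs to $L^4_tH^1_x$, and one of them needs a smoother initial velocity. We show that every Leray solution belongs locally to this class, outside a compact set of times of zero $\frac12$-dimensional Hausdorff measure. Away from that set the normal velocity is continuous in time with values in $L^2$. In contrast, a smooth tangential average of the velocity can coincide, for a short time, with any small $H^{1/2}$ function vanishing in the past. For the linear system it follows that a smooth boundary actuator yields a singular estimate exactly when it is normal to the interface.
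\end{abstract}

\maketitle

\section{Introduction}
This paper deals with a fluid-structure interaction (FSI) in which an elastic body performs small oscillations inside a viscous incompressible fluid. The interface $\Gamma$ is smooth and fixed, and the transmission condition contains a dissipative term. The model is \eqref{e:fsi} below. The fluid obeys the Navier-Stokes equations if $\kappa=1$, and their Stokes linearization if $\kappa=0$.

For $\kappa=0$, Bucci \cite[Theorem~1.2]{B} showed that the fluid velocity $u$ is more regular on $\Gamma$ than Sobolev trace theory predicts. Let $\cA$ be the generator of the linear dynamics and $y_0$ the initial state. Her theorem has three parts.
\begin{itemize}
\item At finite energy, $u=u_1+u_2$, with $|u_1(t)|_{L^2(\Gamma)}\le Ce^{-\eta t}t^{-1/4-\delta}$ for small $\delta>0$ and $u_2|_\Gamma\in L^p(0,T;L^2(\Gamma))$ for $p<\infty$.
\item If $y_0\in\cD(\cA^\varepsilon)$, $0<\varepsilon<1$, then $u_2|_\Gamma\in H^{1+\varepsilon/2,1/2+\varepsilon/4}((0,T)\times\Gamma)$.
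\item If $y_0\in\cD(\cA^{1-\theta})$, $0<\theta<\frac12$, then $u_t|_\Gamma\in L^q(0,T;H^{1/2-\theta-\delta}(\Gamma))$ for $0<\delta\le\frac12-\theta$ and $q<\frac2{2-\delta}$.
\end{itemize}

Our aim is to prove such results for the nonlinear system. In two dimensions we recover all three assertions, with better exponents and for data of any size. In three dimensions we do so as long as $u\in L^4(0,T;H^1)$, with a smoother initial velocity in the second assertion. We then prove that every Leray solution is locally in this class outside a very small set of times. We also find that the normal and tangential velocities behave differently.

Two obstacles arise. First, at finite energy the elastic stress is only square integrable on $(0,T)\times\Gamma$, and this does not improve as time passes. Such a force is exactly critical for the scaling of the three-dimensional Navier-Stokes equations, so the loss $\delta$ in the linear estimates cannot be afforded. We work in a space of forces which contains both the stress and the convective term, and in which the Stokes estimates have no loss. Second, the intermediate results of \cite{B} come from linear interpolation. We replace it with a comparison between a solution and its time translates.

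\subsection{Bibliographical comments}
Weak solutions of the undamped nonlinear model were constructed by Barbu, Gruji\'c, Lasiecka and Tuffaha \cite{BGLT1}. Strong solutions for smoother data are studied in \cite{BGLT2,KTZ}, and recently on Lipschitz domains in \cite{AM}. With the interface dissipation, exponential stability is due to Avalos and Triggiani \cite{AT} for the linear system. Uniform decay for the nonlinear two-dimensional system is due to Lasiecka and Lu \cite{LL}.

The study of the fluid traces began with Lasiecka and Tuffaha \cite{LT}, and was continued by Bucci and Lasiecka \cite{BL1,BL2}. These works treat undamped Stokes or Oseen flows. The splitting $u=u_1+u_2$ and the form of our main theorem come from \cite{BL1,B}. We know of no earlier version for the nonlinear system.

Several of our tools are classical. The parabolic estimate with $L^2$ Neumann data is modelled on Lions and Magenes \cite{LM}, and the use of Lipschitz dependence for intermediate regularity is in the spirit of Tartar \cite{Ta}. Theorem~\ref{t:3d} follows the scheme of Leray \cite{Le} and Scheffer \cite{Sch}, with the arguments of Fujita and Kato \cite{FK} and Serrin \cite{Se}. For a structure theorem with a rigid body, see \cite{MP}.

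\subsection{The PDE problem. Main results}
Let $\Omega$ and $\Omega_s$ be smooth bounded domains in $\R^d$, $d=2,3$, with $\overline{\Omega_s}\subset\Omega$ and $\Omega_f=\Omega\setminus\overline{\Omega_s}$ connected. Set $\Gamma=\partial\Omega_s$, $\Gamma_f=\partial\Omega$ and $\Sigma_T=(0,T)\times\Gamma$. The unit normal $\nu$ points out of $\Omega_f$. Let $\epsilon(w)=\frac12(\nabla w+\nabla w^T)$ and $\sigma(w)=\lambda(\dv w)I+2\mu\epsilon(w)$, with $\lambda,\mu>0$. Throughout, $a_1,a_2>0$ and $\kappa\in\{0,1\}$. The system is
\begin{equation}\label{e:fsi}
\begin{cases}
u_t-\dv\epsilon(u)+\kappa(u\cdot\nabla)u+\nabla p=0,\quad \dv u=0&\text{in }\Omega_f,\\
w_{tt}-\dv\sigma(w)+a_1w=0&\text{in }\Omega_s,\\
u=0&\text{on }\Gamma_f,\\
\epsilon(u)\nu-p\nu-\frac\kappa2(u\cdot\nu)u=\sigma(w)\nu&\text{on }\Gamma,\\
w_t-a_2\sigma(w)\nu=u&\text{on }\Gamma,\\
(u,w,w_t)(0)=y_0=(u_0,w_0,w_1).
\end{cases}
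\end{equation}
The quadratic boundary term is the one in \cite{BGLT1}. We distinguish three cases:
\[
\text{(L) }\kappa=0,\ d=2,3;\qquad\text{(N2) }\kappa=1,\ d=2;\qquad\text{(N3) }\kappa=1,\ d=3.
\]
The function spaces are
\begin{gather*}
\cH=\{v\in L^2(\Omega_f):\dv v=0,\ v\cdot\nu|_{\Gamma_f}=0\},\qquad U=L^2(\Gamma),\\
V=\cH\cap\{v\in H^1(\Omega_f):v|_{\Gamma_f}=0\},\qquad Y=\cH\times H^1(\Omega_s)\times L^2(\Omega_s),\\
H^{a,b}(\Sigma_T)=L^2(0,T;H^a(\Gamma))\cap H^b(0,T;U).
\end{gather*}
We write $(\cdot,\cdot)_f$ and $(\cdot,\cdot)_s$ for the $L^2$ products in $\Omega_f$ and $\Omega_s$. The trace on $\Gamma$ is $\gamma$, and $|\cdot|_\Gamma$ is the $U$-norm of a boundary field or of a trace. With $\fa(w,\psi)=(\sigma(w),\epsilon(\psi))_s+a_1(w,\psi)_s$, we set
\[
\|(u,w,z)\|_Y^2=(u,u)_f+\fa(w,w)+(z,z)_s.
\]
Let $A$ be the \emph{positive} self-adjoint operator in $\cH$ defined by the form $(\epsilon(u),\epsilon(v))_f$ on $V$. For $r\in\R$ let $V_r$ be the associated Hilbert scale, with norm $|v|_r=\|A^{r/2}v\|_{L^2}$. Thus $V_0=\cH$ and $V_1=V$. In all cases, $\cA$ is the generator of the \emph{linear} dynamics on $Y$, and $\cD(\cA^\alpha)$ is the domain of $(I-\cA)^\alpha$.

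Leray solutions are weak solutions which satisfy the strong energy inequality (Definition~\ref{d:leray}). They exist for every $y_0\in Y$, and are unique in cases (L) and (N2). We split
\[
u=u_1+u_2 .
\]
In cases (L) and (N3), $u_1(t)=e^{-tA}u_0$. In case (N2), $u_1$ is the solution of the fluid equations in \eqref{e:fsi} with datum $u_0$ and with $\sigma(w)\nu$ replaced by $0$.

\begin{theorem}\label{t:main}
Let $y=(u,w,w_t)$ be a Leray solution of \eqref{e:fsi} with $y_0\in Y$, and let $0<T<\infty$. In case \textup{(N3)}, assume that $u\in L^4(0,T_1;V)$ for some $T_1>T$.

\smallskip\noindent
\textbf{i)} There are $C,\eta>0$ such that
\begin{equation}\label{e:i}
|u_1(t)|_\Gamma\le Ce^{-\eta t}t^{-1/4}|u_0|_0\quad(t>0),\qquad u_2|_\Gamma\in H^{1,1/2}(\Sigma_T).
\end{equation}

\noindent
\textbf{ii)} Let $y_0\in\cD(\cA^\alpha)$ with $0<\alpha<\frac12$. In case \textup{(N3)}, let also $u_0\in V_{1/2+2\alpha}$. Then
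\begin{equation}\label{e:ii}
u_2|_\Gamma\in H^{1+\alpha,1/2+\alpha}(\Sigma_T).
\end{equation}

\noindent
\textbf{iii)} Let $y_0\in\cD(\cA^{1-\theta})$, with $0<\theta\le\frac12$ if $\kappa=0$, and $\frac14<\theta\le\frac12$ if $\kappa=1$. Then
\begin{equation}\label{e:iii}
u_t|_\Gamma\in L^q(0,T;H^r(\Gamma))\quad\text{for }0\le r\le1-2\theta,\quad 1\le q<\frac4{1+4\theta+2r}.
\end{equation}

\noindent
\textbf{iv)} The normal velocity $u\cdot\nu$ belongs to $C((0,T];L^2(\Gamma))$, and $t^{1/4}|u(t)\cdot\nu|_\Gamma$ is bounded on $(0,T]$.

\smallskip
In cases \textup{(L)} and \textup{(N2)}, the norm of $u_2|_\Gamma$ in \eqref{e:i} is at most $C\|y_0\|_Y$, uniformly in $T$, and
\begin{equation}\label{e:iv}
|u(t)\cdot\nu|_\Gamma\le Ce^{-\eta t}t^{-1/4}\|y_0\|_Y\qquad(t>0).
\end{equation}
In case \textup{(N2)}, $C$ depends on an upper bound for $\|y_0\|_Y$. In case \textup{(L)}, all the memberships hold continuously with respect to $y_0$.
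\end{theorem}

The next result concerns all three-dimensional Leray solutions.

\begin{theorem}\label{t:3d}
In case \textup{(N3)}, let $y$ be any Leray solution with $y_0\in Y$, and put $T_0=C\log(2+\|y_0\|_Y)$, where $C$ depends only on the domains and the coefficients. There is a compact set $\cT\subset[0,T_0]$, of zero $\frac12$-dimensional Hausdorff measure, such that on every compact interval $J\subset(0,\infty)\setminus\cT$
\[
u\in L^4(J;V),\qquad u|_\Gamma\in H^{1,1/2}(J\times\Gamma),\qquad u\cdot\nu\in C(J;L^2(\Gamma)).
\]
For $t>T_0$ one has $|u(t)\cdot\nu|_\Gamma\le Ce^{-\eta t}\|y_0\|_Y$. If $u_0\in V_{1/2}$, then $u\in L^4(0,T_1;V)$ for some $T_1>0$, and one can take $T_1=\infty$ when $|u_0|_{1/2}+\|y_0\|_Y$ is small.
\end{theorem}

The last theorem shows that assertion iv) has no tangential counterpart. It also gives the optimality of the time exponents: of $\frac12$ in \eqref{e:i} in all cases, and of the others in the linear case.

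\begin{theorem}\label{t:sharp}
Let $\phi\not\equiv0$ be a smooth tangential field on $\Gamma$. There is $T_\phi>0$ such that \textup{(a)} and \textup{(b)} hold for $0<T\le T_\phi$.

\smallskip\noindent
\textup{(a)} Let $\psi\in H^{1/2}(\R)$ vanish for $t<0$. If $\kappa=1$, let its norm be small enough. Then there is a Leray solution with $u_0=0$ and $u\in L^4(0,\infty;V)$ such that $\int_\Gamma u(t)\cdot\phi=\psi(t)$ for a.e.\ $t\in(0,T)$.

\smallskip\noindent
\textup{(b)} Let $\kappa=0$ and $0<\alpha<1$. If $\psi\in H^{1/2+\alpha}(\R)$ has compact support in $(0,T)$, there is $y_0\in\cD(\cA^\alpha)$ such that $\int_\Gamma u(\cdot)\cdot\phi-\psi\in C^\infty(0,T)$.

\smallskip\noindent
\textup{(c)} Let $\kappa=0$. The exponent $\frac14$ in \eqref{e:i} cannot be lowered. If $\theta,r$ are as in \eqref{e:iii} and $q>4/(1+4\theta+2r)$, then the membership in \eqref{e:iii} fails for some $y_0\in\cD(\cA^{1-\theta})$.
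\end{theorem}

\begin{remarks}
(1) Theorem~\ref{t:main} contains the theorem of \cite{B}. Indeed $H^{1/2}(0,T)\subset L^p(0,T)$ for $p<\infty$. The choice $\alpha=\varepsilon/2$ in \eqref{e:ii} gives more than the second assertion of \cite{B}, from half the regularity of the data. For $r=\frac12-\theta-\delta$, \eqref{e:iii} allows $q<2/(1+\theta-\delta)$. If $\kappa=1$ and $\theta\le\frac14$, we apply iii) with an exponent slightly above $\frac14$. This allows $q<2/(\frac32-\theta-\delta)$, which still exceeds $2/(2-\delta)$.

(2) By Theorem~\ref{t:sharp}(a), the tangential velocity can be unbounded on every subinterval of $(0,T_\phi)$, for the nonlinear system too. By (b), for $\kappa=0$ the exponent $\frac12+\alpha$ in \eqref{e:ii} is optimal. Moreover $u_t|_\Gamma$ need not be integrable when $\frac12<\theta<1$, since $H^{3/2-\theta}$ then contains functions of unbounded variation.

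(3) We do not claim that the spatial exponents are optimal, nor do we decide the endpoint value of $q$. The undamped case $a_2=0$ is not treated. Theorem~\ref{t:3d} does not exclude singular times.
\end{remarks}

\subsection{Outline of the paper}
Section~\ref{s:traces} sets up the weak formulation, establishes the estimates for the Stokes flow and for the elastic stress, and proves the three theorems. Section~\ref{s:control} draws a consequence for boundary control of the linear system.

\section{Trace regularity results}\label{s:traces}

\subsection{Preliminaries: function spaces and weak solutions}
The operator $A$ has eigenvalues $0<\lambda_1\le\lambda_2\le\dots$ We denote by $P_N$ the projection onto the first $N$ eigenfunctions. We use the multiplicative trace inequality
\begin{equation}\label{e:trace}
|v|_\Gamma\le C\|v\|_{L^2}^{1/2}\|v\|_{H^1}^{1/2}.
\end{equation}
We also use elliptic regularity for the Stokes system with Dirichlet and traction conditions on disjoint components of the boundary \cite[Chapter~IV]{BF}: if $v\in V$ and $Av=f+\gamma^*g$, then
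\begin{equation}\label{e:ell}
\|v\|_{H^2(\Omega_f)}\le C\big(|f|_0+\|g\|_{H^{1/2}(\Gamma)}\big).
\end{equation}
Hence $V_r\subset H^r(\Omega_f)$ for $0\le r\le2$. Together with \eqref{e:trace}, this gives
\begin{equation}\label{e:free}
\|\gamma e^{-tA}v\|_{H^r(\Gamma)}\le Ce^{-\lambda_1t/2}t^{-1/4-r/2}|v|_0,\qquad0\le r\le\tfrac32.
\end{equation}
By incompressibility, $v\mapsto v\cdot\nu$ maps $\cH$ into $H^{-1/2}(\Gamma)$. It also maps $V$ into $H^{1/2}(\Gamma)$. Interpolation yields
\begin{equation}\label{e:normal}
|v\cdot\nu|_\Gamma\le C|v|_{1/2}.
\end{equation}

Forces will be taken in the Hilbert spaces
\[
Z_\alpha=V_{\alpha-1/2}\times H^\alpha(\Gamma)\quad(0\le\alpha<\tfrac12),\qquad Z=Z_0.
\]
A pair $f=(f^0,f^1)$ acts on $V$ as $f^0+\gamma^*f^1$, and a boundary field $h$ is identified with $(0,h)$. Brackets denote duality pairings and the bilinear $L^2(\Gamma)$ pairing. By \eqref{e:trace},
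\begin{equation}\label{e:Z}
|\langle f,\varphi\rangle|\le C\|f\|_Z|\varphi|_0^{1/2}|\varphi|_1^{1/2}.
\end{equation}
The convective term is the pair $B(u,v)=\big((u\cdot\nabla)v,-\frac12(u\cdot\nu)\gamma v\big)$. It satisfies $\langle B(u,v),v\rangle=0$ for $u,v\in V$.

\begin{lemma}\label{l:B}
If $0\le\alpha<\frac12$ and $r=\frac{d+1}4+\frac\alpha2$, then $\|B(u,v)\|_{Z_\alpha}\le C|u|_r|v|_r$.
\end{lemma}

\begin{proof}
In dimension $k$ one has $H^a\cdot H^b\subset H^{a+b-k/2}$ for $0<a,b<k/2$ with $a+b\ge k/2$. With $k=d-1$ and $a=b=r-\frac12$, this bounds the boundary term in $H^\alpha(\Gamma)$. For the interior term, let $\varphi\in V_{1/2-\alpha}$. If $d=2$, then $\varphi\otimes u\in H^{1/4-\alpha/2}(\Omega_f)$, and $\nabla v$ lies in the dual space $H^{\alpha/2-1/4}(\Omega_f)$. If $d=3$, use the Sobolev embeddings and H\"older's inequality for $u,\nabla v,\varphi$, with reciprocal exponents $\frac{1-\alpha}6$, $\frac{3-\alpha}6$, $\frac{1+\alpha}3$.
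\end{proof}

We set
\[
X=V_{(d+1)/4},\qquad(m,n)=(\tfrac83,8)\ \text{ if }d=2,\qquad(m,n)=(4,4)\ \text{ if }d=3.
\]
Thus $\frac1m+\frac1n=\frac12$. If $d=2$, then $L^\infty(\cH)\cap L^2(V)\subset L^m(X)$. Lemma~\ref{l:B}, \eqref{e:Z} and Young's inequality give
\begin{equation}\label{e:young}
|\langle B(v,u),v\rangle|\le\tfrac12|v|_1^2+C\|u\|_X^m|v|_0^2.
\end{equation}
Suppose that $v\in L^\infty(\cH)\cap L^2(V)$ solves $v'+Av=f\in L^{4/3}(Z)$ on a bounded interval. Then $v\in C(\cH)$ and
\begin{equation}\label{e:enf}
|v(t)|_0^2+2\int_s^t|v|_1^2=|v(s)|_0^2+2\int_s^t\langle f,v\rangle.
\end{equation}
To see this, write the identity for $P_Nv$ and use \eqref{e:Z} and dominated convergence.

Next consider the elastic problem
\begin{equation}\label{e:solid}
w_{tt}-\dv\sigma(w)+a_1w=R\ \text{ in }\Omega_s,\qquad w_t-a_2\sigma(w)\nu=g\ \text{ on }\Gamma,
\end{equation}
with $R\in L^1(0,T;L^2(\Omega_s))$, $g\in L^2(\Sigma_T)$ and data in $H^1\times L^2$. A solution is a function $w\in C([0,T];H^1)\cap C^1([0,T];L^2)$ such that, for all $\psi\in H^1(\Omega_s)$,
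\begin{equation}\label{e:solidweak}
\frac d{dt}\big[(w_t,\psi)_s+a_2^{-1}\langle w,\psi\rangle\big]+\fa(w,\psi)=(R,\psi)_s+a_2^{-1}\langle g,\psi\rangle.
\end{equation}
It is standard that there is exactly one solution, and that its normal stress
\[
h:=\sigma(w)\nu=a_2^{-1}(\partial_t\gamma w-g)
\]
belongs to $L^2(\Sigma_T)$. The energy $E=\fa(w,w)+(w_t,w_t)_s$ satisfies
\begin{equation}\label{e:ens}
E(t)+2\int_s^t\big(a_2|h|_\Gamma^2+\langle h,g\rangle\big)=E(s)+2\int_s^t(R,w_t)_s.
\end{equation}
(Existence follows from \eqref{e:ens} for smooth compatible data, by density. For uniqueness, integrate \eqref{e:solidweak} once in time and test with $w$.) Consequently, uniformly in $T$,
\begin{equation}\label{e:sbound}
\sup E^{1/2}+\|h\|_{L^2(\Sigma_T)}\le C\big(E(0)^{1/2}+\|R\|_{L^1(L^2)}+\|g\|_{L^2(\Sigma_T)}\big).
\end{equation}
When $R=0$ we write $h=h^0+\cR g$, where $h^0$ is the stress for $g=0$. The operator $\cR$ is linear, causal and bounded on $L^2(\Sigma_T)$.

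\begin{definition}\label{d:leray}
A \emph{weak solution} of \eqref{e:fsi} is a triple $y=(u,w,w_t)$ with $y(0)=y_0$ such that $u\in C_w([0,\infty);\cH)\cap L^2_{\rm loc}([0,\infty);V)$, $w$ solves \eqref{e:solid} with $R=0$ and $g=\gamma u$, and
\[
u'+Au+\kappa B(u,u)=h\quad\text{in }V'.
\]
Put $D=|u|_1^2+a_2|h|_\Gamma^2$. A time $s$ is \emph{admissible} if
\begin{equation}\label{e:energy}
\|y(t)\|_Y^2+2\int_s^tD\le\|y(s)\|_Y^2\qquad\text{for all }t\ge s.
\end{equation}
A \emph{Leray solution} is a weak solution for which $0$ and a.e.\ $s>0$ are admissible.
\end{definition}

\begin{proposition}\label{p:basic}
\textup{(a)} A Leray solution exists for every $y_0\in Y$.

\textup{(b)} Let $y,\tilde y$ be weak solutions. If $\kappa=1$, assume $u,\tilde u\in L^m(0,T;X)$. Then equality holds in \eqref{e:energy} for $0\le s\le t\le T$, and
\[
\sup_{[0,T]}\|y-\tilde y\|_Y+\|u-\tilde u\|_{L^2(0,T;V)}+\|h-\tilde h\|_{L^2(\Sigma_T)}\le C\|y(0)-\tilde y(0)\|_Y,
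\]
where $C$ depends only on $\kappa\|u\|_{L^m(0,T;X)}$.

\textup{(c)} Every Leray solution satisfies $\|y(t)\|_Y\le Ce^{-\eta t}\|y_0\|_Y$, with $C,\eta>0$ independent of the solution.
\end{proposition}

\begin{proof}
(a) Solve
\[
u_N'+Au_N+\kappa P_NB(u_N,u_N)=P_N(h^0+\cR\gamma u_N),\qquad u_N(0)=P_Nu_0,
\]
in $P_N\cH$. Local solutions exist by contraction, because $\cR$ is causal and bounded. They satisfy \eqref{e:energy} with equality, and so they are global. We have $|\langle B(u,u),\varphi\rangle|\le C|u|_0|u|_1\|\varphi\|_{L^\infty}$, so $u_N'$ is bounded in $L^2_{\rm loc}(V_{-2})$. By the Aubin-Lions lemma, a subsequence converges in $C_w(\cH)$, weakly in $L^2(V)$, and strongly in $L^2_{\rm loc}(V_r)$ for $r<1$. Then $\gamma u_N$ converges in $L^2(\Sigma_T)$, and by \eqref{e:sbound} the elastic components and the stresses converge strongly. We may also assume that $u_N(s)$ converges in $\cH$ for a.e.\ $s$. Passing to the limit gives the equation and \eqref{e:energy}.

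(b) Here $\kappa B(u,u)$ and $\kappa B(\tilde u,\tilde u)$ lie in $L^{4/3}(Z)$. Add \eqref{e:enf} and \eqref{e:ens}, first for $y$ and then for $y-\tilde y$. For $v=u-\tilde u$ one has $\langle B(u,u)-B(\tilde u,\tilde u),v\rangle=\langle B(v,u),v\rangle$. Now use \eqref{e:young} and Gronwall's lemma. In particular, solutions are unique in cases (L) and (N2), and in case (L) they define the contraction semigroup $e^{t\cA}$.

(c) We use the theorem of Avalos and Triggiani that $e^{t\cA}$ is exponentially stable (\cite[Theorem~1.2]{AT}, recorded in \cite[Proposition~2.2]{B}). Choose $T$ with $\|e^{T\cA}\|^2\le\frac12$. The linear solution $y^L$ with datum $(0,w_0,w_1)$ then satisfies $E(0)\le4\int_0^TD^L$. By \eqref{e:ens}, $\int_0^T\langle\cR g,g\rangle\le0$. Hence \eqref{e:enf} gives $\int_0^T|u^L|_1^2\le\int_0^T\langle h^0,\gamma u^L\rangle$. It follows that $E(0)\le C\|h^0\|_{L^2(\Sigma_T)}^2$.

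For any Leray solution, $h^0=h-\cR\gamma u$, and so $E(0)\le C\int_0^TD$. The elastic problem is autonomous, so $E(t)\le C\int_t^{t+T}D$ for every $t$. Therefore, at admissible times,
\[
G(s):=\int_s^\infty\|y\|_Y^2\le C\int_s^\infty D\le C\|y(s)\|_Y^2.
\]
Thus $G\le-CG'$ a.e.\ and $G(0)\le C\|y_0\|_Y^2$, so $G$ decays exponentially. Finally, $\|y(t)\|_Y^2\le G(t-1)$ for $t\ge1$, by \eqref{e:energy}.
\end{proof}

\subsection{The Stokes flow driven by a square integrable force}
For $f$ vanishing before some initial time, let
\[
\cS f(t)=\int_{-\infty}^te^{-(t-\tau)A}f(\tau)\,d\tau.
\]
Functions defined on an interval are extended by zero before $\cS$ is applied. By duality from \eqref{e:Z}, and by \eqref{e:free}, for $f\in Z$ and $0\le r\le\frac32$,
\begin{equation}\label{e:kernel}
|e^{-tA}f|_r\le Ct^{-1/4-r/2}\|f\|_Z,\qquad\|\gamma e^{-tA}f\|_{H^r(\Gamma)}\le Ct^{-(1+r)/2}\|f\|_Z.
\end{equation}

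\begin{lemma}\label{l:stokes}
Let $f\in L^2(\R;Z)$ vanish for $t<0$, and let $z=\cS f$. For $0\le r\le1$,
\[
z\in H^{3/4-r/2}(\R;V_r)\cap C_b(\R;V_{1/2}),\qquad\gamma z\in H^{(1-r)/2}(\R;H^r(\Gamma)),
\]
with norms at most $C\|f\|_{L^2(Z)}$. If moreover $f\in H^\alpha(\R;Z)\cap L^2(\R;Z_\alpha)$, with $0<\alpha<\frac12$, then $\gamma z\in H^{1+\alpha,1/2+\alpha}(\R\times\Gamma)$.
\end{lemma}

\begin{proof}
Take the Fourier transform in time. Fix $\xi\in\R$, put $\langle\xi\rangle=1+|\xi|$, and let $v=(i\xi+A)^{-1}f$ with $f\in Z$. Set $M^2=\langle\xi\rangle|v|_0^2+|v|_1^2$. Testing with $\bar v$ and using \eqref{e:Z} gives
\[
M^2\le C|\langle f,\bar v\rangle|\le C\|f\|_Z\langle\xi\rangle^{-1/4}M.
\]
Hence
\begin{equation}\label{e:res}
|v|_r\le C\langle\xi\rangle^{r/2-3/4}\|f\|_Z\quad(0\le r\le1),\qquad|v|_\Gamma\le C\langle\xi\rangle^{-1/2}\|f\|_Z.
\end{equation}
We claim that, for $0\le\alpha<\frac12$,
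\begin{equation}\label{e:res2}
\|v\|_{H^{3/2+\alpha}(\Omega_f)}\le C\big(\|f\|_{Z_\alpha}+\langle\xi\rangle^{\alpha/2}\|f\|_Z\big).
\end{equation}
For $f=(f^0,0)$ the spectral theorem gives $|v|_{3/2+\alpha}\le|f^0|_{\alpha-1/2}$. For $f=(0,g)$, let $\Lambda=(\langle\xi\rangle-\Delta_\Gamma)^{1/2}$ act componentwise. By the trace theorem and \eqref{e:trace}, $|\Lambda^{1/2}\gamma v|_\Gamma\le CM$. The test above then gives $\|v\|_{H^1}\le C|\Lambda^{-1/2}g|_\Gamma$. By \eqref{e:ell} and \eqref{e:res},
\[
\|v\|_{H^2}\le C\big(\langle\xi\rangle^{1/4}|g|_\Gamma+\|g\|_{H^{1/2}}\big)\le C|\Lambda^{1/2}g|_\Gamma.
\]
Interpolation yields $\|v\|_{H^{3/2+\alpha}}\le C|\Lambda^\alpha g|_\Gamma$, uniformly in $\xi$. This proves \eqref{e:res2}.

All the Sobolev memberships now follow from \eqref{e:res}, \eqref{e:res2}, the trace theorem, interpolation on $\Gamma$ and Plancherel's theorem. For the continuity, let $z_j$ be the coefficients of $z$ in the eigenbasis. Since $\int|\xi|^{-1/2}(\lambda_j+|\xi|)^{-1}d\xi=C\lambda_j^{-1/2}$, the Cauchy-Schwarz inequality gives
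\[
\sum_j\lambda_j^{1/2}\|\hat z_j\|_{L^1}^2\le C\int\big(|\xi|^{1/2}|\hat z|_1^2+|\xi|^{3/2}|\hat z|_0^2\big)d\xi\le C\|f\|_{L^2(Z)}^2.\qedhere
\]
\end{proof}

By \eqref{e:kernel}, $e^{-tA}$ maps $Z$ into $X$ with norm at most $Ct^{1/m-1}$. The Hardy-Littlewood-Sobolev inequality therefore gives
\begin{equation}\label{e:hls}
\cS:L^p(Z)\to L^{\tilde p}(X),\qquad\tfrac1{\tilde p}=\tfrac1p-\tfrac1m,\quad1<p<m.
\end{equation}
Also $e^{-tA}v_0\in L^\infty(V_{1/2})\cap L^2(V_{3/2})\subset L^n(X)$ when $v_0\in V_{1/2}$. Hence
\begin{equation}\label{e:Ln}
\|e^{-tA}v_0+\cS f\|_{L^n(0,\infty;X)}\le C\big(|v_0|_{1/2}+\|f\|_{L^2(0,\infty;Z)}\big).
\end{equation}
The next lemma allows us to add convective terms of any size.

\begin{lemma}\label{l:pert}
Let $I$ be a bounded interval, and let $a,b\in L^m(I;X)$ have norms at most $M$. Suppose that $v\in L^2(I;X)$ and $v^0\in L^n(I;X)$ satisfy
\[
v=v^0-\cS\big(B(a,v)+B(v,b)\big)\quad\text{on }I.
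\]
Then, with $C_M$ independent of $I$,
\[
\|v\|_{L^n(I;X)}+\|B(a,v)+B(v,b)\|_{L^2(I;Z)}\le C_M\|v^0\|_{L^n(I;X)}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:B} and \eqref{e:hls}, the causal operator $Kv=\cS(B(a,v)+B(v,b))$ is bounded on $L^2(I;X)$ and on $L^n(I;X)$. In both spaces its norm is at most $C(\|a\|_{L^m(X)}+\|b\|_{L^m(X)})$. Divide $I$ into at most $N(M)$ intervals on which this bound is at most $\frac12$. On the first interval, the Neumann series gives a solution in $L^n(X)$, which equals $v$ by uniqueness in $L^2(X)$. Its contribution to the later intervals is bounded in $L^n(X)$, and we proceed by induction. The bound for the $B$ terms follows from $\frac1m+\frac1n=\frac12$.
\end{proof}

\subsection{Boundary regularity of the normal stresses}

\begin{lemma}\label{l:H1}
In \eqref{e:solid}, let $R=0$, $(w_0,w_1)\in H^2\times H^1$ and $g\in H^1(\Sigma_T)$, with $\gamma w_1-a_2\sigma(w_0)\nu=g(0)$. Then $h\in H^1(\Sigma_T)$, continuously with respect to the data.
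\end{lemma}

\begin{proof}
By compatibility and uniqueness, $w_t$ is the solution with data $(w_1,\dv\sigma(w_0)-a_1w_0)$ and boundary term $g_t$. Hence $h\in H^1(0,T;U)$ and $w\in C^1(H^1)\cap C^2(L^2)$. Since $a_2h=\gamma w_t-g\in C(H^{1/2}(\Gamma))$, elliptic regularity gives $w\in C(H^2)$.

Let $b$ be a smooth vector field on $\overline{\Omega_s}$, tangent to $\Gamma$, and put $\partial_b=b\cdot\nabla$. Use the test function $\partial_b\psi$ in \eqref{e:solidweak}, with $\psi$ smooth. Integration by parts along $b$ produces no boundary term. It shows that $\fa(w,\partial_b\psi)+\fa(\partial_bw,\psi)$ is a form of first order in each argument. One more integration by parts writes this form as $(R_2w,\psi)_s+\langle R_1w,\psi\rangle$, where $R_j$ is a differential operator of order $j$.

Moving $\partial_b$ off $\psi$ in the other terms as well, we find that $\partial_bw$ solves \eqref{e:solidweak} with new sources. The interior source is a combination of $R_2w$ and $w_{tt}$, and lies in $C(L^2)$. The boundary source is a combination of $\partial_bg$, $R_1w$ and $\gamma w_t-g$, and lies in $L^2(\Sigma_T)$. By \eqref{e:sbound}, $\partial_b\gamma w_t\in L^2(\Sigma_T)$, and so $\partial_bh\in L^2(\Sigma_T)$. Finitely many fields $b$ span the tangent spaces of $\Gamma$.
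\end{proof}

From now until the end of the proof of Theorem~\ref{t:main}, $y$ is as in that theorem. In cases (L) and (N2), let $T_1>T$ be arbitrary. Put $\tau_0=\min\{T,(T_1-T)/2\}$ and
\[
f^\tau=f(\cdot+\tau),\qquad\delta_\tau f=f^\tau-f,\qquad\omega(\tau)=\|y(\tau)-y_0\|_Y.
\]
Apply Proposition~\ref{p:basic}(b) to $y$ and $y^\tau$. On the interval $(0,T+\tau_0)$ we obtain
\begin{equation}\label{e:shift}
\|\delta_\tau u\|_{L^\infty(\cH)\cap L^2(V)}+\|\delta_\tau h\|_{L^2(U)}\le C\omega(\tau),\qquad0<\tau<\tau_0.
\end{equation}
For a function $\chi$ on $(0,\tau_0)$ we write $[\chi]_\alpha^2=\int_0^{\tau_0}\chi(\tau)^2\tau^{-1-2\alpha}d\tau$.

\begin{proposition}\label{p:stress}
Under the hypotheses of \textup{ii)}, or those of \textup{iii)} with $\alpha=1-\theta$, one has $[\omega]_\alpha<\infty$. Under the hypotheses of \textup{ii)}, moreover,
\[
u\in H^\alpha(0,T;V),\qquad h\in H^\alpha(\Sigma_T).
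\]
\end{proposition}

\begin{proof}
Let $y^L(t)=e^{t\cA}y_0$. Since $\cA$ generates a contraction semigroup in a Hilbert space,
\[
\cD(\cA^\alpha)=[Y,\cD(\cA)]_\alpha=(Y,\cD(\cA))_{\alpha,2}.
\]
This space consists of the $y_0$ for which $\big[\|y^L(\cdot)-y_0\|_Y\big]_\alpha<\infty$; see \cite[Chapters~4 and~5]{Lu}. This proves the first claim for $\kappa=0$. By \eqref{e:shift} for $y^L$, it also gives $u^L\in H^\alpha(0,T;V)$ and $h^L\in H^\alpha(0,T;U)$.

Let $\kappa=1$, so that $\alpha<\frac34$, and put $v=u-u^L$. Then
\[
\langle B(u,u),v\rangle=\langle B(v,u),v\rangle+\langle B(u^L,u^L),v\rangle.
\]
By \eqref{e:Z}, the integral of the last term over $(0,\tau)$ is at most
\[
C\|u^L\|_{L^{8/3}(0,\tau;X)}^2\|v\|_{L^\infty(0,\tau;\cH)}^{1/2}\|v\|_{L^2(0,\tau;V)}^{1/2}.
\]
The energy identity for $y-y^L$, together with \eqref{e:young} and Gronwall's lemma, therefore gives
\begin{equation}\label{e:compare}
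\|y(\tau)-y^L(\tau)\|_Y\le C\|u^L\|_{L^{8/3}(0,\tau;X)}^2.
\end{equation}
It suffices to show that the right side is $O(\tau^{\alpha'})$ for some $\alpha'>\alpha$.

If $d=2$, the right side is at most $C\|u^L\|_{L^2(0,\tau;V)}^{3/2}$. Since $u^L\in H^\alpha(V)$, Sobolev embedding allows any $\alpha'<\frac32\min\{\alpha,\frac12\}$. This bound exceeds $\alpha$.

If $d=3$, then $u^L\in L^p(0,T;V)$ for every finite $p$ with $\frac1p>\frac14-\alpha$. For $\alpha\ge\frac12$ this is Sobolev embedding. For $\alpha<\frac12$, write $u^L=e^{-tA}u_0+\cS h^L$ and use
\begin{equation}\label{e:u0}
|e^{-tA}u_0|_1\le Ct^{-(1/4-\alpha)_+},
\end{equation}
together with $h^L\in L^{2/(1-2\alpha)}(0,T;U)$, \eqref{e:kernel} and Young's inequality. H\"older's inequality now allows any $\alpha'<\min\{\frac34,\frac14+2\alpha\}$. This bound also exceeds $\alpha$. Thus $[\omega]_\alpha<\infty$ in all cases.

Let now $\alpha<\frac12$. By \eqref{e:shift}, $u\in H^\alpha(0,T;V)$. In particular $\gamma u$ and $\gamma u^L$ lie in $H^\alpha(\Sigma_T)$. Write
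\[
h=h^L+\cR(\gamma u-\gamma u^L).
\]
By Lemma~\ref{l:H1}, $\cR$ maps $H^1_0(\Sigma_T)$ into $H^1(\Sigma_T)$. By interpolation it is bounded on $H^\alpha(\Sigma_T)$.

It remains to treat $h^L$. If $y_0\in\cD(\cA)$, then $y^L_t=e^{t\cA}\cA y_0$. Hence $u^L\in H^1(V)\cap C^1(\cH)$ and $a_2h^L=\gamma w^L_t-\gamma u^L\in C(H^{1/2}(\Gamma))$. Elliptic regularity gives $u^L,w^L\in C(H^2)$, and so $\gamma u^L\in H^1(\Sigma_T)$. Lemma~\ref{l:H1} yields $h^L\in H^1(\Sigma_T)$. Interpolating with the case $y_0\in Y$, we get $h^L\in H^\alpha(\Sigma_T)$ for $y_0\in\cD(\cA^\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main} (Main result)}
We have $u_2=\cS F$, where
\begin{equation}\label{e:F}
F=\begin{cases}h&\text{in case (L)},\\h-B(u,u_2)-B(u_2,u_1)&\text{in case (N2)},\\h-B(u,u)&\text{in case (N3)}.\end{cases}
\end{equation}

\noindent\textbf{i)} By \eqref{e:energy}, $\|h\|_{L^2(0,\infty;U)}\le C\|y_0\|_Y$. In case (N3), Lemma~\ref{l:B} gives $F\in L^2(0,T;Z)$. In case (N2), $u$ and $u_1$ are bounded in $L^m(0,\infty;X)$ by $C\|y_0\|_Y$. Lemma~\ref{l:pert}, applied with $v=u_2$, and \eqref{e:Ln} then give
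\begin{equation}\label{e:F2}
\|u_2\|_{L^8(0,\tau;X)}+\|F\|_{L^2(0,\tau;Z)}\le C\|h\|_{L^2(0,\tau;U)}\qquad\text{for all }\tau>0.
\end{equation}
In every case, Lemma~\ref{l:stokes} yields
\begin{equation}\label{e:u2}
\gamma u_2\in H^{1,1/2}(\Sigma_T),\qquad u_2\in C([0,T];V_{1/2}).
\end{equation}
In cases (L) and (N2) the norms are at most $C\|y_0\|_Y$, uniformly in $T$.

The bound for $u_1$ is \eqref{e:free}, except in case (N2). In that case let $0<t\le2$. By the energy identity, there is $t_0\in(t/4,t/2)$ with $|u_1(t_0)|_{1/2}\le Ct^{-1/4}|u_0|_0$. Lemma~\ref{l:pert}, with $v=a=u_1$ and $b=0$, gives $\|u_1\|_{L^8(t_0,t;X)}\le Ct^{-1/4}|u_0|_0$. Hence
\[
\|B(u_1,u_1)\|_{L^4(t_0,t;Z)}\le Ct^{-1/2}|u_0|_0^2.
\]
Duhamel's formula from $t_0$, with \eqref{e:free} and \eqref{e:kernel}, now gives
\[
|u_1(t)|_\Gamma\le Ct^{-1/4}|u_0|_0+C\|\tau^{-1/2}\|_{L^{4/3}(0,t)}\,t^{-1/2}|u_0|_0^2\le Ct^{-1/4}|u_0|_0.
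\]
It also shows that $u_1$ is continuous in $V_{3/4}$ for positive times. For $t>2$, restart at $t-1$ and use $|u_1(t-1)|_0\le e^{-\lambda_1(t-1)}|u_0|_0$.

\smallskip\noindent\textbf{ii)} Extension by zero preserves $H^\alpha$ when $\alpha<\frac12$. By Lemma~\ref{l:stokes}, it is therefore enough to prove that
\[
F\in H^\alpha(0,T;Z)\cap L^2(0,T;Z_\alpha).
\]
In case (L) this is Proposition~\ref{p:stress}. For the other cases put $\chi(\tau)=\|h\|_{L^2(0,\tau;U)}$. By Hardy's inequality,
\[
[\chi]_\alpha^2\le C\int_0^T|h|_\Gamma^2\,t^{-2\alpha}dt<\infty.
\]

\emph{Case} (N2). The function $v=\delta_\tau u_2$ solves $v'+Av=\delta_\tau F$ with $v(0)=u_2(\tau)$. Since $\delta_\tau u_1=\delta_\tau u-v$,
\[
\delta_\tau F=\big[\delta_\tau h-B(\delta_\tau u,u_2)-B(u_2,\delta_\tau u)\big]-B(u^\tau-u_2,v)-B(v,u_1^\tau).
\]
By \eqref{e:shift} and \eqref{e:F2}, the bracket has norm at most $C\omega(\tau)$ in $L^2(0,T;Z)$. By \eqref{e:F2} and Lemma~\ref{l:stokes}, $|u_2(\tau)|_{1/2}\le C\chi(\tau)$. Lemma~\ref{l:pert} gives
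\[
\|\delta_\tau F\|_{L^2(0,T;Z)}\le C\big(\omega(\tau)+\chi(\tau)\big).
\]
Hence $F\in H^\alpha(0,T;Z)$.

For the spatial regularity, write $F=h-B(u,u_2)-B(u_2,u)+B(u_2,u_2)$, and let $r=\frac34+\frac\alpha2$. By Lemma~\ref{l:stokes}, $u_2\in L^{p_2}(V_r)$ with $\frac1{p_2}=\frac18+\frac\alpha4<\frac14$. Also $u\in L^\infty(\cH)\cap L^{2/(1-2\alpha)}(V)\subset L^{p_1}(V_r)$, with $\frac1{p_1}=r(\frac12-\alpha)\le\frac38-\frac\alpha2$. Since $\frac1{p_1}+\frac1{p_2}\le\frac12$, Lemma~\ref{l:B} gives $F\in L^2(0,T;Z_\alpha)$.

\emph{Case} (N3). Now let $v=\delta_\tau u$, so that $\delta_\tau F=\delta_\tau h-B(u^\tau,v)-B(v,u)$. Lemmas~\ref{l:pert} and~\ref{l:stokes} give
\begin{align*}
\|\delta_\tau F\|_{L^2(0,T;Z)}&\le C\big(\omega(\tau)+|u(\tau)-u_0|_{1/2}\big)\\
&\le C\big(\omega(\tau)+|e^{-\tau A}u_0-u_0|_{1/2}+\|F\|_{L^2(0,\tau;Z)}\big).
\end{align*}
The middle term has finite $[\,\cdot\,]_\alpha$, because $u_0\in V_{1/2+2\alpha}$. Lemma~\ref{l:pert} on $(0,\tau)$ and \eqref{e:u0} give $\|u\|_{L^4(0,\tau;V)}\le C(\tau^{\min\{\alpha,1/4\}}+\chi(\tau))$. Hence
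\[
\|F\|_{L^2(0,\tau;Z)}\le C\big(\chi(\tau)+\tau^{\min\{2\alpha,1/2\}}\big),
\]
and this also has finite $[\,\cdot\,]_\alpha$. Thus $F\in H^\alpha(0,T;Z)\subset L^{2/(1-2\alpha)}(0,T;Z)$.

Use \eqref{e:kernel} with $r=1+\frac\alpha2$. Since $(\frac12-\alpha)+(\frac34+\frac\alpha4)-1<\frac14$, Young's inequality gives $u_2\in L^4(0,T;V_r)$. The same holds for $u_1$, because $|u_1(t)|_r\le Ct^{-(1-3\alpha)_+/4}$. By Lemma~\ref{l:B}, $F\in L^2(0,T;Z_\alpha)$.

\smallskip\noindent\textbf{iii)} Put $\alpha=1-\theta$, $\beta=\frac{1-r}2\in[\theta,\frac12]$, $b=\tau_0/T$ and $J=(\frac13,1+b)$. Fix $0<\ell\le T$. We estimate $u_t$ on $(\ell/2,\ell)$, and then sum over dyadic $\ell$.

Let $0<\tau<b\ell$ and $v=\delta_\tau u$. By \eqref{e:shift}, there is $t_0\in(\ell/8,\ell/4)$ with
\[
|v(t_0)|_0\le C\omega(\tau),\qquad|v(t_0)|_{1/2}\le C\ell^{-1/4}\omega(\tau).
\]
On $I=(t_0,(1+b)\ell)$ we have $v=e^{-(t-t_0)A}v(t_0)+\cS f$, where
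\[
f=\delta_\tau h-\kappa B(u^\tau,v)-\kappa B(v,u).
\]
Lemma~\ref{l:pert} gives $\|f\|_{L^2(I;Z)}\le C\ell^{-1/4}\omega(\tau)$. By Lemma~\ref{l:stokes}, the $H^\beta(I;H^r(\Gamma))$ seminorm of $\gamma\cS f$ is at most $C\|f\|_{L^2(I;Z)}$. By \eqref{e:kernel}, its $L^2(I;H^r(\Gamma))$ norm is at most $C\ell^\beta\|f\|_{L^2(I;Z)}$. By \eqref{e:free}, on $\ell J$ the trace of the free term, and $\ell$ times its time derivative, are bounded in $H^r(\Gamma)$ by $C\ell^{\beta-3/4}\omega(\tau)$.

Rescale by setting $G(t)=\gamma u(\ell t)$. The preceding bounds say that
\[
\|\delta_\tau G\|_{H^\beta(J;H^r)}\le C\ell^{\beta-3/4}\omega(\ell\tau),\qquad0<\tau<b.
\]
By Proposition~\ref{p:stress},
\[
M^2:=\int_0^b\|\delta_\tau G\|_{H^\beta(J;H^r)}^2\,\tau^{-1-2\alpha}d\tau\le C\ell^{2(\alpha+\beta-3/4)}[\omega]_\alpha^2.
\]

We convert this into a bound for $G'$. Take $\chi_0\in C_c^\infty(0,b)$ with integral $1$, and put $G_1=\int\chi_0(\tau)G^\tau d\tau$. On $J$,
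\[
G-G_1=-\int\chi_0(\tau)\delta_\tau G\,d\tau,\qquad G_1'=-\int\chi_0'(\tau)\delta_\tau G\,d\tau.
\]
Hence $\|G-c\|_{H^\beta(J;H^r)}\le CM$, where $c=G_1(1)$. Let $\chi_1\in C_c^\infty(J)$ equal $1$ near $[\frac12,1]$, and put $\tilde G=\chi_1(G-c)$. For small $\tau$ use $\delta_\tau\tilde G=\chi_1^\tau\delta_\tau G+(\delta_\tau\chi_1)(G-c)$, and for the other $\tau$ use the triangle inequality. Since $0<\alpha<1$, we obtain
\[
\int_0^\infty\|\delta_\tau\tilde G\|_{H^\beta(\R;H^r)}^2\,\tau^{-1-2\alpha}d\tau\le CM^2.
\]
By Plancherel's theorem, $\|\tilde G'\|_{H^{\beta-\theta}(\R;H^r)}\le CM$. As $0\le\beta-\theta<\frac12$, Sobolev embedding gives $\|G'\|_{L^q(1/2,1;H^r)}\le CM$ whenever $\frac1q\ge\frac r2+\theta$. Scaling back,
\[
\|\gamma u_t\|_{L^q(\ell/2,\ell;H^r)}\le C\ell^{\frac1q-\frac14-\theta-\frac r2}[\omega]_\alpha.
\]
For $q$ as in \eqref{e:iii} the exponent is positive. Summation over $\ell=2^{-j}T$ proves \eqref{e:iii}.

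\smallskip\noindent\textbf{iv)} By \eqref{e:normal} and \eqref{e:u2}, $u_2\cdot\nu\in C([0,T];L^2(\Gamma))$. Together with the results on $u_1$ in i), this proves iv). In cases (L) and (N2) it also gives \eqref{e:iv} for $t\le2$. For $t>2$, restart at $t-1$ and use Proposition~\ref{p:basic}(c). Finally, in case (L) every bound above is linear in the relevant norm of $y_0$. \qed

\subsection{Proof of Theorem~\ref{t:3d}}
Here $d=3$ and $X=V$. The key point is the following local regularity criterion, which requires no smoothness of the elastic state.

\begin{lemma}\label{l:eps}
There is $\varepsilon_0>0$ with the following property. If $s$ is admissible, $0<\ell\le\infty$, and
\[
\varepsilon:=\|e^{-tA}u(s)\|_{L^4(0,\ell;V)}+\|h\|_{L^2(s,s+\ell;U)}\le\varepsilon_0,
\]
then $\|u\|_{L^4(s,s+\ell;V)}\le C\varepsilon$.
\end{lemma}

\begin{proof}
Regard the stress $h$ of the given solution as a known force. By Lemma~\ref{l:B}, \eqref{e:Ln} and the contraction principle, the equation
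\[
\bar u=e^{-(t-s)A}u(s)+\cS\big(h-B(\bar u,\bar u)\big)
\]
has a solution with norm at most $C\varepsilon$ in $L^4(s,s+\ell;V)$. It satisfies \eqref{e:enf}. Subtracting \eqref{e:ens} from \eqref{e:energy}, we find
\[
|u(t)|_0^2+2\int_s^t|u|_1^2\le|u(s)|_0^2+2\int_s^t\langle h,\gamma u\rangle.
\]
Now differentiate $(P_Nu,P_N\bar u)_f$ and let $N\to\infty$. The only delicate term satisfies
\[
|\langle B(u,u),P_N\bar u\rangle|=|\langle B(u,P_N\bar u),u\rangle|\le C|\bar u|_1|u|_1^{3/2}|u|_0^{1/2}\in L^1_{\rm loc},
\]
so dominated convergence applies. Combining the three relations gives, for $v=u-\bar u$,
\[
|v(t)|_0^2+2\int_s^t|v|_1^2\le2\int_s^t\big(\langle B(u,u),\bar u\rangle+\langle B(\bar u,\bar u),u\rangle\big)=-2\int_s^t\langle B(v,\bar u),v\rangle.
\]
By \eqref{e:young} and Gronwall's lemma, $v=0$.
\end{proof}

The last assertion of the theorem follows from the lemma with $s=0$, from \eqref{e:Ln}, and from $\|h\|_{L^2(0,\infty;U)}\le C\|y_0\|_Y$.

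Let $\cT$ consist of $0$ and of the times $t>0$ such that $u\notin L^4(V)$ on every neighbourhood of $t$. This set is closed. If $J$ is as in the statement, then $u\in L^4(t_0,t_1;V)$ for some open interval $(t_0,t_1)\supset J$. There,
\[
u=e^{-(t-t_0)A}u(t_0)+\cS\big(h-B(u,u)\big),
\]
with a force in $L^2(t_0,t_1;Z)$. The trace regularity on $J$ follows from Lemma~\ref{l:stokes}, \eqref{e:free} and \eqref{e:normal}.

By Proposition~\ref{p:basic}(c) and \eqref{e:energy}, $\int_{t-1}^\infty D\le Ce^{-2\eta t}\|y_0\|_Y^2$ for $t\ge2$. So there is an admissible $s\in(t-1,t)$ with
\[
|u(s)|_1+\|h\|_{L^2(s,\infty;U)}\le Ce^{-\eta t}\|y_0\|_Y.
\]
If $t>T_0$, Lemma~\ref{l:eps} applies with $\ell=\infty$. Thus $t\notin\cT$, and Lemma~\ref{l:stokes} gives $|u(t)|_{1/2}\le Ce^{-\eta t}\|y_0\|_Y$. The bound for $u\cdot\nu$ follows from \eqref{e:normal}.

Finally, choose $\ell_0$ so that $\|h\|_{L^2(I;U)}\le\varepsilon_0/2$ whenever $|I|\le2\ell_0$. Let $t\in\cT\setminus\{0\}$ and $\ell<\min\{t,\ell_0\}$. Every admissible $s\in(t-\ell,t)$ must satisfy $(2\ell)^{1/4}|u(s)|_1>\varepsilon_0/2$, since otherwise $u\in L^4(s,s+2\ell;V)$. Hence
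\[
\ell^{-1/2}\int_{t-\ell}^t|u|_1^2\ge c>0.
\]
For an integrable function $f$, the set where $\limsup_{\ell\to0}\ell^{-1/2}\int_{t-\ell}^{t+\ell}|f|>0$ has zero $\frac12$-dimensional Hausdorff measure \cite[\S2.4.3]{EG}. Taking $f=|u|_1^2$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:sharp}}
Let $\varrho$ be the distance to $\Gamma$. On either side of $\Gamma$, extend $\phi$ to a smooth field $\Phi$, supported in a thin collar, with $\Phi\cdot\nabla\varrho=0$. We first describe the response of the fluid to a tangential force.

\begin{lemma}\label{l:layer}
For real $\xi$ with $|\xi|\ge1$,
\[
\gamma(i\xi+A)^{-1}\gamma^*\phi=\sqrt2\,(i\xi)^{-1/2}\phi+O(|\xi|^{-1})\quad\text{in }U.
\]
\end{lemma}

\begin{proof}
Let $k=(2i\xi)^{1/2}$, with $\operatorname{Re}k>0$, and put $\|v\|_k=|k|\|v\|_{L^2}+\|v\|_{H^1}$. By \eqref{e:trace}, $|v|_\Gamma\le C|k|^{-1/2}\|v\|_k$. Set $\tilde v=2k^{-1}e^{-k\varrho}\Phi$. Then $\dv\tilde v=2k^{-1}e^{-k\varrho}\dv\Phi$, and
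\[
i\xi\tilde v-\dv\epsilon(\tilde v)=O(|e^{-k\varrho}|)\ \text{ in }\Omega_f,\qquad\epsilon(\tilde v)\nu=\phi+O(|k|^{-1})\ \text{ on }\Gamma.
\]
Since $\|e^{-k\varrho}\|_{L^2}\le C|k|^{-1/2}$, for $\varphi\in V$ we have
\[
\big|i\xi(\tilde v,\varphi)_f+(\epsilon(\tilde v),\epsilon(\varphi))_f-\langle\phi,\gamma\varphi\rangle\big|\le C|k|^{-3/2}\|\varphi\|_k.
\]
Adding $\tilde v_1=2k^{-2}e^{-k\varrho}(\dv\Phi)\nabla\varrho$ reduces the divergence to $O(|k|^{-5/2})$ in $L^2$. We remove the remainder with a bounded right inverse of $\dv$, from $L^2(\Omega_f)$ to the $H^1$ fields vanishing on $\Gamma_f$. Both corrections are $O(|k|^{-3/2})$ in $\|\cdot\|_k$, and the corrected field lies in $V$. By coercivity,
\[
\|(i\xi+A)^{-1}\gamma^*\phi-\tilde v\|_k\le C|k|^{-3/2}.
\]
Taking traces gives the claim.
\end{proof}

\noindent(a) \emph{Step 1: a shear wave with prescribed stress.} Let $T\le1$ and $k\in C_c^\infty(0,T)$, and write $\|k\|$ for its $L^2$ norm. Put $K(t)=\int_{-\infty}^tk$ and $c=\sqrt\mu$. In $\Omega_s$ define
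\[
W=\frac1{2c}\Big[(1+a_2c)K(t+\varrho/c)-(1-a_2c)K(t-\varrho/c)\Big]\Phi.
\]
Note that $|K|\le T^{1/2}\|k\|$. Since $\Phi\cdot\nabla\varrho=0$, the terms containing $k'$ cancel in the Lam\'e operator. So $W$ solves \eqref{e:solid} with $\sup_t\|R(t)\|_{L^2}\le C\|k\|$. On $\Gamma$, where $\nabla\varrho=\nu$,
\[
W_t=a_2k\phi,\qquad\sigma(W)\nu=k\phi+O(|K|).
\]
Hence the boundary term $g$ of $W$ is $O(|K|)$.

Let $y^L$ be the linear solution with datum $y_0(k)=(0,W(0),W_t(0))$. Then $\|y_0(k)\|_Y\le C\|k\|$. By \eqref{e:trace} and \eqref{e:energy}, $\|\gamma u^L\|_{L^4(0,\infty;U)}\le C\|k\|$. Applying \eqref{e:sbound} to $w^L-W$, we obtain
\begin{equation}\label{e:wave}
\|h^L-k\phi\|_{L^2(\Sigma_T)}\le CT^{1/4}\|k\|.
\end{equation}
By density, the linear map $k\mapsto y_0(k)$ and this bound extend to $k\in L^2(0,T)$.

\emph{Step 2: the linear case.} The operator $(1+\partial_t)^{1/2}$ is an isomorphism from $\{\psi\in H^{1/2}(\R):\psi=0\text{ for }t<0\}$ onto $L^2(0,\infty)$, and its inverse is causal. By Lemma~\ref{l:stokes},
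\[
\mathcal Mf=(1+\partial_t)^{1/2}\langle\gamma\cS f,\phi\rangle
\]
defines a bounded operator from $L^2(0,\infty;Z)$ to $L^2(0,\infty)$. The operator $\gamma(i\xi+A)^{-1}\gamma^*$ is symmetric for the bilinear pairing. So Lemma~\ref{l:layer} shows that $\mathcal Mh-\sqrt2\langle h,\phi\rangle$ is bounded in $H^{1/2}(\R)\subset L^4(\R)$ by $C\|h\|_{L^2(0,\infty;U)}$.

Together with \eqref{e:wave}, this shows that the operator $\Psi_0k=(\mathcal Mh^L)|_{(0,T)}$ on $L^2(0,T)$ satisfies
\[
\big\|\Psi_0-\sqrt2\,|\phi|_\Gamma^2\,I\big\|\le CT^{1/4}.
\]
Hence $\Psi_0$ is invertible for $T\le T_\phi$. Solve $\Psi_0k=((1+\partial_t)^{1/2}\psi)|_{(0,T)}$. By causality, $\langle\gamma u^L,\phi\rangle=\psi$ on $(0,T)$. Also $u^L=\cS h^L\in L^4(0,\infty;V)$, by Lemma~\ref{l:stokes}.

\emph{Step 3: the nonlinear case.} Consider the linear coupled system with zero data and an additional force $f\in L^2(0,\infty;Z)$ in the fluid equation. It is solved as in Proposition~\ref{p:basic}, and the energy estimate bounds its stress $h_f$ in $L^2(0,\infty;U)$ by $C\|f\|_{L^2(Z)}$. Thus $\mathcal Nf=f+h_f$ is a bounded operator on $L^2(0,\infty;Z)$. A solution of the nonlinear problem with datum $y_0(k)$ is given by $u=\cS F$, provided that
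\[
F=h^L-\mathcal NB(\cS F,\cS F).
\]
The quadratic map is bounded on $L^2(0,\infty;Z)$, because $\cS$ maps this space into $L^4(0,\infty;V)$. By the implicit function theorem, for small $k$ there is a solution $F(k)$, smooth in $k$, with $F'(0)k=h^L$. The corresponding $y$ satisfies the energy identity, so it is a Leray solution. The map $k\mapsto(\mathcal MF(k))|_{(0,T)}$ has the invertible derivative $\Psi_0$ at $0$. The inverse function theorem proves (a).

\smallskip\noindent(b) The function $\psi^*=(1-\partial_t)^\alpha\psi$ belongs to $H^{1/2}(\R)$ and is smooth off the support of $\psi$. Let $\chi\in C_c^\infty(0,T)$ equal $1$ near that support. By (a), there is $x\in Y$ whose velocity $u^x$ satisfies
\[
\psi_x:=\langle\gamma u^x,\phi\rangle=\chi\psi^*\quad\text{on }(0,T).
\]
Extend $\psi_x$ by zero for $t<0$, so that $\psi_x\in L^2(\R)$. Take
\[
y_0=(I-\cA)^{-\alpha}x=c_\alpha\int_0^\infty\tau^{\alpha-1}e^{-\tau}e^{\tau\cA}x\,d\tau.
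\]
For $t>0$ the corresponding velocity satisfies
\[
\langle\gamma u,\phi\rangle-\psi=(1-\partial_t)^{-\alpha}(\psi_x-\psi^*).
\]
The function $\psi_x-\psi^*$ is smooth on $(0,T)$, and $(1-\partial_t)^{-\alpha}$ is pseudolocal. This proves (b).

\smallskip\noindent(c) Let $\Pi_j$ be the spectral projection of $A$ on $[2^j,2^{j+1})$. We first show that a bound
\begin{equation}\label{e:false}
\|\gamma\Pi_jv\|_{H^r(\Gamma)}\le C2^{jb}|v|_0\quad(j\ge1),\qquad0\le r<1,\quad b<\tfrac14+\tfrac r2,
\end{equation}
is impossible. By \eqref{e:free}, the same bound holds with $(r,b)=(0,\frac14)$ and with $(r,b)=(\frac32,1)$. Interpolation would give $\|\gamma\Pi_jv\|_{H^{1/2}}\le C2^{-j\varepsilon}|v|_1$ for some $\varepsilon>0$. Then $\gamma:V\to H^{1/2}(\Gamma)$ would be compact. This is absurd, because its range contains all $H^{1/2}$ fields with zero flux.

An exponent below $\frac14$ in \eqref{e:i}, used at $t=2^{-j}$, would give \eqref{e:false} with $r=0$. This proves the first claim.

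Suppose now that the membership in \eqref{e:iii} holds for all $y_0\in\cD(\cA^{1-\theta})$, with $\frac1q<\frac14+\theta+\frac r2$. By the closed graph theorem and the semigroup property, for $\zeta\ge1$,
\[
\Big\|\int_0^\infty e^{-\zeta t}\gamma u_t\,dt\Big\|_{H^r}\le C\zeta^{1/q-1}\|y_0\|_{\cD(\cA^{1-\theta})}.
\]
Take $x=(v,0,0)$ and $y_0=(\zeta-\cA)^{-1}x$, so that $\|y_0\|_{\cD(\cA^{1-\theta})}\le C\zeta^{-\theta}|v|_0$. The Laplace transform of $u_t$ is the fluid component of $\cA(\zeta-\cA)^{-2}x$, namely
\[
\int_0^\infty(\zeta t-1)e^{-\zeta t}u^x(t)\,dt=-A(\zeta+A)^{-2}v+\int_0^\infty(\zeta t-1)e^{-\zeta t}\cS h^x\,dt.
\]
By \eqref{e:kernel} and \eqref{e:energy}, the trace of the last integral has norm at most $C\zeta^{r/2-1}|v|_0$ in $H^r(\Gamma)$. Therefore
\[
\|\gamma A(\zeta+A)^{-2}v\|_{H^r}\le C\zeta^{b-1}|v|_0,\qquad b=\max\{\tfrac1q-\theta,\tfrac r2\}.
\]
With $\zeta=2^j$ this gives \eqref{e:false}, a contradiction. \qed

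\section{Application to optimal boundary control}\label{s:control}
Let $\kappa=0$, and add a control $g\in U$ to the right side of the stress condition in \eqref{e:fsi}. The system becomes $y'=\cA y+\cB g$, with $\cB g=(\gamma^*g,0,0)\in[\cD(\cA^*)]'$.

The linear-quadratic theory in \cite{La} yields Riccati equations with bounded gains. Its main hypothesis is a \emph{singular estimate}
\[
\|e^{t\cA}\cB\|_{\mathcal L(U,Y)}\le Ct^{-b}\quad\text{near }t=0,\qquad b<1.
\]
For the undamped FSI, such an estimate was obtained in \cite{LT} in a norm weaker than the energy norm. Its failure in the energy norm led to the approach of \cite{BL1}. For the present system, \cite{B} verifies instead the weaker hypotheses of \cite{ABL}. Our results identify the smooth actuators for which the singular estimate itself holds.

\begin{corollary}
Let $\kappa=0$. For scalar $g_0\in L^2(\Gamma)$,
\[
\|e^{t\cA}\cB(g_0\nu)\|_Y\le Ce^{-\eta t}t^{-1/4}|g_0|_\Gamma,\qquad t>0.
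\]
If a smooth field $\phi$ on $\Gamma$ is not everywhere normal, then $e^{t\cA}\cB\phi\notin Y$ for all sufficiently small $t>0$.
\end{corollary}

\begin{proof}
Let $Q(u,w,z)=(u,-w,z)$. For $y,\tilde y\in\cD(\cA)$,
\[
(\cA y,Q\tilde y)_Y=-(\epsilon(u),\epsilon(\tilde u))_f-a_2^{-1}\langle z-u,\tilde z-\tilde u\rangle-\fa(w,\tilde z)-\fa(z,\tilde w).
\]
This expression is symmetric, so $Q\cA Q\subset\cA^*$. Both operators are generators, hence they are equal. Therefore, for $y_0\in\cD(\cA)$,
\[
\langle e^{t\cA}\cB g,Qy_0\rangle=\langle g,\gamma u(t)\rangle,
\]
where $u$ is the fluid component of $e^{t\cA}y_0$. The first claim now follows from \eqref{e:iv}.

For the second claim, the first one allows us to assume that $\phi$ is tangential. Suppose that $e^{t_0\cA}\cB\phi\in Y$ for some $t_0<T_\phi$. By density, $\langle\phi,\gamma u(t)\rangle$ is then essentially bounded for $t>t_0$, for every $y_0\in Y$. This contradicts Theorem~\ref{t:sharp}(a), since $H^{1/2}$ contains unbounded functions supported in $(t_0,T_\phi)$.
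\end{proof}

Thus control through the pressure satisfies the singular estimate in the full energy norm, whereas any smooth actuator with a tangential component violates it.

\end{document}
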